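# Nonsymmetric cones with explicit primal and dual barriers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Primal-dual methods for nonsymmetric cones use a self-concordant barrier together with its conjugate. We study when both functions can be written in closed form. In the first part of the paper we construct a four-dimensional cone that projects onto the exponential cone. It has a barrier with parameter 4, given by one square root and a few logarithms, which equals its own conjugate up to a linear change of variables and a constant. With auxiliary variables, this gives closed-form conjugate pairs with parameter 10 for every three-dimensional power cone and $10n$ for the $n$-dimensional $p$-cone. In the second part we show that no bound uniform in the exponent is possible without auxiliary variables. For irrational $\alpha$, the least parameter of a logarithmically homogeneous closed-form pair on the cone $x^\alpha y^{1-\alpha}\ge|z|$ is exactly $\max\{\frac1\alpha,\frac1{1-\alpha}\}$. The lower bound extends to $p$-cones with irrational $p$ and $n\ge2$.

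**Keywords:** conic optimization, self-concordant barriers, dual barrier, exponential cone, power cone, $p$-norm, elementary functions

## 1 Introduction

**Motivation.** In [13], Nesterov proposed a primal-dual method for general cones, in which the step size is found from values of the dual barrier. His examples were

$$Q_\alpha=\{(x,y,z)\in R^2_+\times R:\ x^\alpha y^{1-\alpha}\ge|z|\},\qquad K_p^n=\{(\tau,z)\in R\times R^n:\ \tau\ge\|z\|_p\},$$

where $0<\alpha<1$ and $1<p<\infty$. He constructed a barrier with parameter 4 for $Q_\alpha$ and, using auxiliary variables, one with parameter $4n$ for $K^n_p$. He noted that the conjugate has no closed form, and devoted his last section to computing it by bisection and Newton steps.

The parameter has since been improved. Chares [4] reduced it to 3, and Zhang, Fu and Dai [17] proved that its optimal value is $3/(1+\min\{\alpha,1-\alpha\})$. The difficulty with the conjugate has remained. For the exponential cone

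$$K_{\exp}=\operatorname{cl}\{(x,y,z):\ y,z>0,\ x\le y\ln(z/y)\},$$

the conjugate of the usual barrier is expressed through the Wright omega function [1]. Kapelevich, Andersen and Vielma [10] reduce the conjugates for seven families of cones to simple numerical procedures, and obtain formulas for power cones with equal exponents. Thus, algorithms solve an auxiliary equation for each cone [5], avoid the dual barrier [16], or abandon the conic format [11].

In this paper we ask whether a better choice of barrier removes this difficulty. We say that a function has *closed form* if it is a finite composition of semialgebraic functions with real coefficients and of $\exp$, $\ln$, $\arctan$ and $\tan|_{(-\pi/2,\pi/2)}$. (Each of these is extended by zero outside its domain.) This allows real powers, roots of polynomials of any degree, and finitely many case distinctions. A logarithmically homogeneous self-concordant barrier and its conjugate form an *explicit pair* if both have closed form.

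The answer depends on whether auxiliary variables are allowed.

- With one auxiliary variable, $K_{\exp}$ has an explicit pair with parameter 4. The same short formula evaluates both barriers. It follows that any problem over exponential, power and symmetric cones has an exact conic reformulation with an explicit pair. Each $Q_\alpha$ contributes 10 to the parameter, whatever $\alpha$ is.
- Without auxiliary variables, and for irrational $\alpha$, the least parameter of an explicit pair for $Q_\alpha$ is

$$\nu_\alpha\stackrel{\rm def}{=}\max\left\{\tfrac1\alpha,\tfrac1{1-\alpha}\right\}.$$

The value $\nu_\alpha$ is unbounded, while the unrestricted optimum is below 3. The lower bound assumes no symmetry of the barrier. It does need irrationality: for rational $\alpha$, the equation solved in [13] is algebraic, and our definition accepts its root as a closed form. However, any fixed pair of formulas can beat $\nu_\alpha$ for only finitely many exponents.

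**Contents.** In Section 2 we introduce the four-dimensional cone, and in Section 3 we prove self-concordance of its barrier. In Section 4 we compute the dual barrier and apply it to the power cones and $p$-cones. Section 5 presents an explicit pair for $Q_\alpha$ with parameter $\nu_\alpha$. The remaining sections prove the lower bound. Section 6 shows how to pass to invariant barriers while keeping closed forms locally. Section 7 solves the resulting functional equation, and Section 8 completes the proof.

**Notation and generalities.** A *$\nu$-barrier* for a proper cone $K$ is a self-concordant barrier $F$ satisfying

$$F(\tau u)=F(u)-\nu\ln\tau,\qquad u\in\operatorname{int}K,\ \tau>0.\tag{1.1}$$

Its conjugate $F_*(s)=\max_u\{-\langle s,u\rangle-F(u)\}$ is a $\nu$-barrier for the dual cone $K^*$. The map $-F'$ is a bijection of $\operatorname{int}K$ onto $\operatorname{int}K^*$ with inverse $-F_*'$, and

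$$F_*(-F'(u))=-\nu-F(u),\qquad F(u)+F_*(s)\ge-\nu-\nu\ln\tfrac{\langle s,u\rangle}{\nu}.\tag{1.2}$$

Put $\|h\|_u=\langle F''(u)h,h\rangle^{1/2}$. If $\|h\|_u<1$, then

$$u+h\in\operatorname{int}K,\qquad (1-\|h\|_u)^2F''(u)\preceq F''(u+h)\preceq(1-\|h\|_u)^{-2}F''(u).\tag{1.3}$$

The first of these relations, applied to $F_*$, gives

$$\|h\|_u\le-\langle F'(u),h\rangle,\qquad h\in K.\tag{1.4}$$

These facts, and the blow-up of $F$ at the boundary, remain true for $C^2$ functions with $F''\succ0$ that satisfy (1.1) and (1.3); see Chapters 2 and 3 of [14].

## 2 A four-dimensional cone

For $u=(x,y,z,v)\in R^4$ with $y,z>0$, define

$$r=\frac{v+\sqrt{v^2+12yz}}{6y},\qquad \zeta=\frac13\Big(\frac z{r^2}-y\Big),\qquad \sigma=2y\ln r-x-\zeta.\tag{2.1}$$

Thus, $r$ is the positive root of $3yr^2-vr-z=0$. Our cone and barrier are

$$\boxed{\begin{aligned}&\mathcal K=\operatorname{cl}\mathcal D,\qquad \mathcal D=\{u:\ y,z,\zeta,\sigma>0\},\\ &F(u)=-\ln\sigma-\ln y-2\ln\zeta-3\ln r.\end{aligned}}\tag{2.2}$$

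It is convenient to use the coordinates $m=\ln r$ and $\xi=(\sigma,\,y,\,\zeta r^{3/2})$. Relations (2.1) are equivalent to

$$x=2ym-\zeta-\sigma,\qquad z=r^2(y+3\zeta),\qquad v=r(2y-3\zeta).\tag{2.3}$$

Hence, $(m,\xi)\mapsto u$ is a diffeomorphism of $R\times\operatorname{int}R^3_+$ onto $\mathcal D$, and

$$u=\xi_1e_1+\xi_2e_2(m)+\xi_3e_3(m),\qquad F(u)=-\ln\xi_1-\ln\xi_2-2\ln\xi_3,\tag{2.4}$$

where

$$e_1=(-1,0,0,0),\qquad e_2(m)=(2m,1,r^2,2r),\qquad e_3(m)=r^{-3/2}(-1,0,3r^2,-3r).$$

So $\mathcal D$ is swept out by a moving three-dimensional orthant. The point of the construction is that the edges of this orthant all move along one direction, $c(m)=(1,0,r^2,r)$. Denoting derivatives in $m$ by a dot, we have

$$\dot e_1=0,\qquad \dot e_2=2c,\qquad \dot e_3=\tfrac32r^{-3/2}c,\qquad \dot c=\tfrac32c+\tfrac43e_1+\tfrac16r^{3/2}e_3.\tag{2.5}$$

Therefore $s=-F'(u)$ satisfies $\langle s,c\rangle=0$. This is again a quadratic equation in $r$, and so $r$ can be found from the dual point as easily as from the primal one.

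**Lemma 1** *The cone $\mathcal K$ is proper, $\operatorname{int}\mathcal K=\mathcal D$, and $F\to\infty$ at its boundary. Its projection onto the coordinates $(x,y,z)$ is $K_{\exp}$.*

**Proof:**
The inequality $\zeta>0$ means that $r<\sqrt{z/y}$, that is, $v<2\sqrt{yz}$. Further,

$$3\sigma=\min_{\rho>0}\,[\,z\rho^2+2v\rho-6y\ln\rho\,]-5y-3x.\tag{2.6}$$

Indeed, the minimum is attained at $\rho=1/r$, and its value follows from (2.3). Thus, $\sigma$ is concave and $\mathcal D$ is an open convex cone.

On $\mathcal D$ we have $x<2y\ln r<y\ln(z/y)$, so the projection of $\mathcal K$ lies in $K_{\exp}$. Conversely, $\mathcal K$ contains $e_1$, all $e_2(m)$, and $(0,0,1,0)=\lim_{m\to\infty}r^{-2}e_2(m)$. The projections of these vectors generate $K_{\exp}$. Since $K_{\exp}$ is pointed, a line through the origin in $\mathcal K$ would be the $v$-axis. This is excluded by $v\le2\sqrt{yz}$.

Finally, consider a bounded sequence in $\mathcal D$ on which $F$ is bounded above. Then $\xi_2=y$ is bounded, and so is $\xi_1$, by (2.6) with $\rho=1$. Also, $\xi_3\le z/3$ if $r\ge1$, and $\xi_3\le\zeta\le-x$ if $r\le1$. By (2.4), all $\xi_i$ are then bounded away from zero. Since $x/y\le 2m\le\ln(z/y)$, the sequence stays in a compact subset of $\mathcal D$. □

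## 3 Primal barrier

Let us fix $u\in\mathcal D$ and denote

$$g=\frac4{3\sigma}+\frac1{3\zeta},\qquad \ell=2y+\frac32\zeta,\qquad \theta_1=\frac1{3\zeta g},\qquad\theta_2=\frac{3\zeta}{2\ell}.$$

Then $\theta_1,\theta_2\in(0,1)$ and $\theta_1\theta_2\,g\ell=\frac12$. Put

$$a_i=1-\theta_i,\qquad a=a_1+a_2,\qquad b=\theta_1+\theta_2=2-a,\qquad\gamma=\sqrt{\theta_1\theta_2}.$$

By (2.5), $\dot u=\ell c$. Hence, $e_1,e_2,e_3,c$ form a basis, and any direction can be written as

$$h=\sum_{i=1}^3h_i\xi_ie_i+\rho\sqrt{2\ell/g}\;c.$$

**Lemma 2** *Let $L=a_1h_1+a_2h_2+bh_3$. Then $D^2F(u)[h,h]=N$ and $D^3F(u)[h,h,h]=-2C$, where*

$$N=h_1^2+h_2^2+2h_3^2+2\rho^2,\qquad C=h_1^3+h_2^3+2h_3^3+3\rho^2L+3a\gamma\rho^3.$$

**Proof:**
For fixed $m$, the point $u$ is linear in $\xi$. So the derivatives of $F$ along $e_1,e_2,e_3$ can be read from (2.4). They give the terms without $\rho$. For $s=-F'(u)$ we have

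$$\langle s,e_1\rangle=\tfrac1{\xi_1},\qquad\langle s,e_2\rangle=\tfrac1{\xi_2},\qquad\langle s,e_3\rangle=\tfrac2{\xi_3},\qquad\langle s,c\rangle=0.\tag{3.1}$$

Differentiating the last identity in $\xi$, we get $D^2F[c,e_i]=0$ and $D^3F[c,e_i,e_j]=0$. Differentiating it in $m$, we get

$$D^2F[c,c]=\frac{\langle s,\dot c\rangle}{\ell}\stackrel{(2.5)}{=}\frac g\ell.\tag{3.2}$$

This proves the formula for $N$. The derivative of (3.2) along $\sum h_i\xi_ie_i$ is

$$-\frac g\ell\,\big[(a_1h_1+\theta_1h_3)+(a_2h_2+\theta_2h_3)\big]=-\frac g\ell\,L,$$

which gives the term $3\rho^2L$.

For fixed $\xi$ we have $\dot\zeta=-\frac32\zeta$. Hence, $\dot g=\frac32\theta_1g$ and $\dot\ell=-\frac32\theta_2\ell$. By (2.5), $D^2F[c,\dot c]=\frac32g/\ell$. Differentiation of (3.2) in $m$ now yields

$$\ell\,D^3F[c,c,c]+3\,\frac g\ell=\frac32\,b\,\frac g\ell.$$

Thus, $D^3F[c,c,c]=-\frac32ag/\ell^2$. Multiplying by $\rho^3(2\ell/g)^{3/2}$ and using $2/(g\ell)=4\gamma^2$, we obtain $-6a\gamma\rho^3$. □

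**Lemma 3** *For all $\theta_1,\theta_2\in(0,1)$ and all real $h_1,h_2,h_3,\rho$, we have $C^2\le N^3$.*

**Proof:**
Denote

$$U_1=h_1^2+a_1\rho^2,\quad U_2=h_2^2+a_2\rho^2,\quad U_3=h_3^2+\tfrac b2\rho^2,\quad V=\rho\,(L+\tfrac32a\gamma\rho).$$

Then $N=U_1+U_2+2U_3$ and $C=h_1U_1+h_2U_2+2h_3U_3+2\rho V$. By the Cauchy–Schwarz inequality,

$$C^2\le N\,(U_1^2+U_2^2+2U_3^2+2V^2)=N\,(N^2-2Q),$$

where $Q=U_1U_2+2U_3(U_1+U_2)+U_3^2-V^2$. We need to show that $Q\ge0$. This is clear for $\rho=0$, so by homogeneity we take $\rho=1$.

Let $\delta=a_1a_2$, so that $\gamma^2=1-a+\delta$. Expanding $Q$, we obtain

$$\begin{aligned}Q={}&(h_1h_2-\delta)^2+2\big(h_1h_3-\tfrac12a_1\theta_2\big)^2+2\big(h_2h_3-\tfrac12a_2\theta_1\big)^2+(h_3^2-\gamma^2)^2\\&+q_0+q_1+q_2,\end{aligned}$$

where

$$\begin{aligned}q_i&=2\theta_ih_i^2+2a_ih_3^2+a_i\theta_i(h_i-h_3)^2-3\gamma a_i(ah_i+bh_3),\qquad i=1,2,\\ q_0&=\delta+ab+\tfrac14b^2-\tfrac94a^2\gamma^2-\delta^2-\tfrac12(a_1^2\theta_2^2+a_2^2\theta_1^2)-\gamma^4\\&=3a+3a\delta-3\delta^2-\tfrac94a^2(2-a+\delta).\end{aligned}$$

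The quadratic part of $q_i$ is a positive definite form in $(h_i,h_3)$ with determinant $6a_i\theta_i$. Minimizing $q_i$ and using $a+b=2$, we get

$$q_i\ge-\frac34\cdot\frac{\gamma^2a_i}{\theta_i}\,\big(a^2a_i+b^2\theta_i+2a_i\theta_i\big).$$

Note that $a_1^2+a_2^2=a^2-2\delta$ and $\theta_2a_1^2+\theta_1a_2^2=a^2-2\delta-a\delta$. Therefore,

$$\begin{aligned}q_0+q_1+q_2&\ge q_0-\tfrac34\big[a^2(a^2-2\delta-a\delta)+(1-a+\delta)(ab^2+2a^2-4\delta)\big]\\&=\tfrac34\,\delta\,(2-a)^2\ \ge\ 0.\qquad\square\end{aligned}$$

**Theorem 1** *The function $F$ in (2.2) is a 4-barrier for $\mathcal K$. No self-concordant barrier for $\mathcal K$ has a smaller parameter.*

**Proof:**
By (2.4), $F$ satisfies (1.1) with $\nu=4$. So the first statement follows from Lemmas 1–3.

For the second, we use Theorem 4.3.1 of [12]: if $d_i\in\mathcal K$, $u=\sum d_i\in\mathcal D$, and $u-\beta_id_i\notin\mathcal D$ with $\beta_i>0$, then $\nu\ge\sum1/\beta_i$. For small $\epsilon>0$ and large $M$, take

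$$d_1=Me_1,\qquad d_2=\epsilon^4(0,1,1,2),\qquad d_3=(0,0,1,0),\qquad d_4=(-1,0,3\epsilon^2,-3\epsilon).$$

The values $\beta_1=\sigma(u)/M$, $\beta_2=1$, $\beta_3=1+3\epsilon^2+\epsilon^4$ and $\beta_4=1+\epsilon$ violate the conditions $\sigma>0$, $y>0$, $z>0$ and $v<2\sqrt{yz}$, respectively. Letting $M\to\infty$ and then $\epsilon\to0$, we get $\nu\ge4$. □

## 4 Dual barrier

**Theorem 2** *Let $B(x,y,z,v)=(-3y,\,-3x-5y,\,z,\,v)$. Then $\mathcal K^*=B\mathcal K$, and*

$$F_*(s)=F(B^{-1}s)-4-6\ln3,\qquad s\in\operatorname{int}\mathcal K^*.$$

**Proof:**
Let $u\in\mathcal D$ have coordinates $(m,\xi)$, and let $\bar u\in\mathcal D$ have coordinates $(-m,\bar\xi)$. By (2.3), $\bar zr^2=\bar y+3\bar\zeta$ and $\bar vr=2\bar y-3\bar\zeta$. Hence,

$$\langle B\bar u,e_1\rangle=3\bar\xi_2,\qquad\langle B\bar u,e_2(m)\rangle=3\bar\xi_1,\qquad\langle B\bar u,e_3(m)\rangle=18\bar\xi_3,\qquad\langle B\bar u,c(m)\rangle=0.$$

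Comparing this with (3.1), we see that $-F'(u)=B\bar u$ for

$$\bar\xi=\Big(\frac1{3\xi_2},\ \frac1{3\xi_1},\ \frac1{9\xi_3}\Big).$$

The map $u\mapsto\bar u$ is an involution of $\mathcal D$. Thus, $\operatorname{int}\mathcal K^*=B\mathcal D$. By (2.4), $F(u)+F(\bar u)=6\ln3$. It remains to apply (1.2). □

**Theorem 3** *Let $0<\alpha<1$ and $1<p<\infty$. Each of the cones $K_{\exp}$, $Q_\alpha$, $K_p^n$ is a linear image of a linear section of the cone*

$$\mathcal K,\qquad\mathcal K^2\times R^2_+,\qquad(\mathcal K^2\times R^2_+)^n,$$

*respectively, and the section meets the interior. The latter cones have explicit pairs with parameters $4$, $10$ and $10n$.*

**Proof:**
For $K_{\exp}$ this is Lemma 1. For $Q_\alpha$ we use the known entropy description of a weighted geometric mean (compare with [3]). Namely, $(x,y,z)\in Q_\alpha$ if and only if there exist $w,x_1,x_2$ such that

$$(x_1,w,x)\in K_{\exp},\quad(x_2,w,y)\in K_{\exp},\quad(w+z,w-z)\in R_+^2,\quad\alpha x_1+(1-\alpha)x_2=0.$$

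Indeed, for $w>0$, suitable $x_1,x_2$ exist exactly when $x,y>0$ and $w\le x^\alpha y^{1-\alpha}$. For $w=0$, they exist exactly when $x,y\ge0$. If $|z|<w<x^\alpha y^{1-\alpha}$, all inclusions can be made strict.

By Theorem 7 of [13], $(\tau,z)\in K_p^n$ if and only if $(x^{(i)},\tau,z^{(i)})\in Q_{1/p}$ for some $x^{(i)}$ with $\sum_i x^{(i)}=\tau$. These inclusions are strict at $z=0$, $x^{(i)}=\tau/n>0$. Finally, the conjugate of a separable sum is the sum of the conjugates. □

Note that the exponents appear only in the linear equations. We do not claim that the constant 10 is optimal.

## 5 An explicit pair for the power cone

From now on, no auxiliary variables are allowed. In this section we assume, by symmetry, that $\alpha=\frac1p\le\frac12$. Then $\nu_\alpha=p$. Denote

$$k=p-2,\qquad\omega=x^\alpha y^{1-\alpha},\qquad\omega_*=\Big(\frac{s_1}\alpha\Big)^\alpha\Big(\frac{s_2}{1-\alpha}\Big)^{1-\alpha}.$$

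We choose a barrier that depends on $x,y$ only through $\omega$. The same feature is behind the formulas for equal exponents in [10].

**Theorem 4** *The function $G=-\ln(\omega^2-z^2)-k\ln\omega$ is a $p$-barrier for $Q_{1/p}$. Its conjugate is*

$$G_*(s)=p\ln\frac p{\omega_*-ts_3}+\ln(1-t^2)-p,\qquad t=\frac{ps_3}{\omega_*+\sqrt{\omega_*^2+pks_3^2}}.$$

**Proof:**
For fixed $\omega$, the minimum of $s_1x+s_2y$ is $\omega_*\omega$. Writing $z=-t\omega$, we have to maximize

$$-\omega(\omega_*-ts_3)+p\ln\omega+\ln(1-t^2).$$

This gives $\omega=p/(\omega_*-ts_3)$ and $ks_3t^2+2\omega_*t-ps_3=0$, which proves the formula for $G_*$.

Clearly, $G$ satisfies (1.1) with $\nu=p$ and blows up at the boundary. By diagonal scalings and the symmetry $z\to-z$, it suffices to check self-concordance at $u=(1,1,t)$, where now $0\le t<1$. For a direction $h=(\delta_x,\delta_y,\delta_z)$, put

$$\mu=\alpha\delta_x+(1-\alpha)\delta_y,\qquad h_{1,2}=\frac{\mu\mp\delta_z}{1\mp t},\qquad S=\frac{p-kt^2}{1-t^2},\qquad\rho=(\delta_x-\delta_y)\sqrt{\alpha(1-\alpha)S}.$$

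The first three derivatives of $\omega$ along $h$ are (see Lemma 7 in [13])

$$\mu,\qquad-\rho^2/S,\qquad\big[3\mu+(2-4\alpha)(\delta_x-\delta_y)\big]\rho^2/S.$$

Consequently, $DG=-(h_1+h_2+k\mu)$, $D^2G=h_1^2+h_2^2+k\mu^2+\rho^2$, and

$$-\tfrac12D^3G=h_1^3+h_2^3+k\mu^3+\tfrac32\rho^2\Big[\mu+\frac1S\Big(\frac{h_1}{1-t}+\frac{h_2}{1+t}+k\mu\Big)\Big]+\frac{k\rho^3}{\sqrt{(p-1)S}}.$$

Following Hildebrand [9], we first treat the directions with $DG=0$. For them, $h_{1,2}=(kt/p\pm1)\eta$ and $\mu=-2t\eta/p$ with some $\eta\in R$. Let $X=\eta\sqrt{2(p+kt^2)/p}$. Then

$$D^2G=X^2+\rho^2,\qquad-\tfrac12D^3G=\frac k{\sqrt{p(p-1)}}\,(c_3X^3+3c_1X\rho^2+c_0\rho^3),$$

where

$$c_0=\sqrt{\frac pS}\le1,\qquad c_1=\frac{1-c_0^2}2\sqrt{\frac{2(p-1)t^2}{p+kt^2}}\le\frac{1-c_0^2}2,\qquad c_3=\frac{\sqrt{p-1}\;t\,(3p+(p-4)t^2)}{\sqrt2\,(p+kt^2)^{3/2}}.$$

We have $0\le c_3\le1$, since

$$2(p+kt^2)^3-(p-1)t^2(3p+(p-4)t^2)^2=p^2(1-t^2)^2(2p+(p-3)t^2).$$

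Let us show that for $X,\rho\ge0$ and $c_0\in[0,1]$,

$$X^3+\tfrac32(1-c_0^2)X\rho^2+c_0\rho^3\le(X^2+\rho^2)^{3/2}.$$

If $\rho\ge3X$, the left-hand side increases in $c_0$, so it is at most $X^3+\rho^3$. Otherwise, its maximum in $c_0$ is $X^3(1+\frac32q+\frac16q^2)$ with $q=\rho^2/X^2<9$, and

$$(1+q)^3-(1+\tfrac32q+\tfrac16q^2)^2=\tfrac5{12}q^2+\tfrac12q^3-\tfrac1{36}q^4\ge0.$$

Thus, $-\frac12D^3G\le kH^3/\sqrt{p(p-1)}$ whenever $DG=0$, where $H=\|h\|_u$.

An arbitrary direction has the form $h+\tau u/\sqrt p$ with such an $h$. By (1.1), along this direction $D^2G=\tau^2+H^2$ and

$$-\tfrac12D^3G\le\frac{\tau^3+3\tau H^2}{\sqrt p}+\frac{kH^3}{\sqrt{p(p-1)}}=Y_1^3+(p-1)Y_2^3,$$

where $\sqrt p\,Y_1=\tau+H\sqrt{p-1}$ and $\sqrt p\,Y_2=\tau-H/\sqrt{p-1}$. Since $Y_1^2+(p-1)Y_2^2=\tau^2+H^2$ and $p-1\ge1$, the right-hand side does not exceed $(\tau^2+H^2)^{3/2}$. □

## 6 Limits of explicit pairs

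To prove the lower bound, we move a barrier to infinity by automorphisms of the cone. The limit is invariant. In this section we show that it also retains enough of the closed form.

We call a set or function *definable* if it is first-order definable, with parameters, in $R_{\rm an,exp}$, the real field with the exponential and all restricted analytic functions. Closed forms are definable, and so are their limits and derivatives. We need the following facts from [8].

- A definable subset of $R$ is a finite union of points and intervals.
- A definable function of one variable is piecewise analytic and monotone, with finitely many pieces.
- At $+\infty$, such a function is bounded by an iterate of $\exp$.

We call a function $f$ on an open set *limit-explicit* if

$$f(u)=\lim_{\lambda_1\to\infty}\cdots\lim_{\lambda_j\to\infty}P(u,\lambda_1,\dots,\lambda_j)\tag{6.1}$$

for some $j\ge0$ and some closed form $P$. Each inner limit must be finite for large values of the outer parameters. Partial derivatives of a limit-explicit $C^1$ function are again limit-explicit.

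**Lemma 4** *Let a function $f$ of one variable be a composition of limit-explicit functions. Then $f$ is definable, and every open interval in its domain contains an open interval on which $f$ has closed form.*

**Proof:**
Definability is clear. Call a subfield $E\subset R$ *stable* if it is real closed and is closed under the four transcendental functions allowed in closed forms. We claim that if $E$ contains the coordinates of $u$ and the constants of $P$, then it contains the limit (6.1).

Let $j=1$. We use the field $\mathbb T$ of logarithmic-exponential series in a positive infinite variable $\Lambda$. It is an elementary extension of $R_{\rm an,exp}$ [6]. The same construction with coefficients in $E$ (see Sections 1 and 2 of [7]) gives a subfield $\mathbb T_E\ni\Lambda$ that is closed under $\exp$ and $\ln$. This subfield is a directed union of Hahn series fields over $E$ with divisible monomial groups, so it is real closed.

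A finite element of $\mathbb T_E$ is the sum of a number from $E$ and an infinitesimal. By Taylor expansion, $\mathbb T_E$ is therefore closed under $\arctan$ and restricted $\tan$. (Near infinity and near the poles, use $\arctan f=\pm\frac\pi2-\arctan\frac1f$.) Hence, $P(u,\Lambda)\in\mathbb T_E$. Since $\mathbb T$ is an elementary extension, $P(u,\Lambda)$ differs from the limit by an infinitesimal. Thus, the limit is in $E$.

Let $j>1$, and let $Z(\lambda_1,\lambda_2)$ be the result of taking the inner $j-2$ limits. Once $\lambda_2$ exceeds a definable function of $\lambda_1$, the value $Z(\lambda_1,\lambda_2)$ is defined and is within $1/\lambda_1$ of its limit in $\lambda_2$. So we can replace $\lambda_2$ by an iterated exponential of $\lambda_1$. This reduces $j$ and proves the claim.

Let $E_0$ be the finite set of constants used in $f$. By the claim, $f(t)$ lies in the smallest stable field containing $E_0$ and $t$. Hence, for each $t$ we have $f(t)=P(t)$ for one of the countably many closed forms $P$ with constants in $\mathbb Q(E_0)$. In any open interval, one of them agrees with $f$ at infinitely many points. By definability, it agrees with $f$ on a subinterval. □

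Let us call $F$ an *admissible $\nu$-barrier* for $K$ if it is a $C^2$ function on $\operatorname{int}K$ with $F''\succ0$, it satisfies (1.1) and (1.3), and both $F$ and $F_*$ are limit-explicit. Every explicit pair gives an admissible barrier.

**Lemma 5** *Let $F$ be an admissible $\nu$-barrier for $K$. Let $A_\lambda$ be invertible matrices whose entries have closed form in $\lambda$, and put $K_\lambda=A_\lambda^{-1}K$. Assume that a proper cone $K_\infty$ has the following properties:*

*(i) each point of $\operatorname{int}K_\infty$ lies in $K_\lambda$ for all large $\lambda$;*

*(ii) all limit points of the sets $K_\lambda$, as $\lambda\to\infty$, lie in $K_\infty$.*

*Fix $u_0\in\operatorname{int}K_\infty$. Then the functions $F_\lambda(u)=F(A_\lambda u)-F(A_\lambda u_0)$ converge to an admissible $\nu$-barrier $F_\infty$ for $K_\infty$. If $A_\lambda$ is a continuous one-parameter group of automorphisms of $K$, then $F_\infty(A_\lambda u)=F_\infty(u)+\chi\lambda$ for some constant $\chi$.*

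**Proof:**
By (i) and convexity, each compact subset of $\operatorname{int}K_\infty$ eventually lies in $K_\lambda$. If $u\pm h\in K_\lambda$, then (1.4), applied to $F_\lambda$, gives

$$2\|h\|_u\le\|u+h\|_u+\|u-h\|_u\le2\nu.$$

So the Hessians $F_\lambda''$ are locally uniformly bounded. They are also locally uniformly positive definite, since otherwise (1.3) and (ii) would produce a line in $K_\infty$. By (1.3), they are equicontinuous.

Since $F_\lambda'(u)=-F_\lambda''(u)u$ and $F_\lambda(u_0)=0$, the family $F_\lambda$ is precompact in $C^2$ on compact sets. For fixed $u$, the value $F_\lambda(u)$ is bounded and definable in $\lambda$, so it converges. Hence, $F_\lambda\to F_\infty$ locally in $C^2$.

By (ii), the open unit ellipsoids of $F_\infty$ lie in $K_\infty$, and therefore in its interior. Thus, (1.1) and (1.3) pass to the limit. For $s\in\operatorname{int}K_\infty^*$, the function $F_\infty+\langle s,\cdot\rangle$ has a strict interior minimum. By convexity, the minimal values converge:

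$$(F_\infty)_*(s)=\lim_{\lambda\to\infty}\big[F_*(A_\lambda^{-T}s)+F(A_\lambda u_0)\big].$$

So $F_\infty$ is admissible.

In the case of a group, shifting $\lambda$ in the definition of $F_\infty$ gives $F_\infty(A_\mu u)-F_\infty(A_\mu u_0)=F_\infty(u)$. The function $\mu\mapsto F_\infty(A_\mu u_0)$ is then additive and continuous, hence linear. □

## 7 A functional equation

Let $\Omega$ be the algebraic closure of the field of germs of complex meromorphic functions at a point. It is a differential field with constants $\mathbb C$. For $S\subset\Omega$, denote by $[S]$ the algebraic closure of $\mathbb C(S)$ in $\Omega$.

A *link* is a pair $(z,y)$ in $\Omega$ with $y\ne0$ and $y'=z'y$. It is determined by $z'$, up to adding a constant to $z$ and multiplying $y$ by a constant. We use the following theorem of Ax [2].

*If $(z_i,y_i)$, $i=1,\dots,m$, are links, $m\ge1$, and the $z_i'$ are linearly independent over $\mathbb Q$, then $\mathbb C(z_1,y_1,\dots,z_m,y_m)$ has transcendence degree at least $m+1$ over $\mathbb C$.*

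A *tower* of height $m$ over a nonconstant $t$ is a sequence of fields

$$P_0=[t],\qquad P_i=[P_{i-1},z_i,y_i],\quad i=1,\dots,m,$$

where $(z_i,y_i)$ is a link with exactly one member in $P_{i-1}$. Elements of such towers are called *elementary over $t$*. This relation is transitive.

The field $P_m$ has transcendence degree $m+1$. The $z_i'$ are independent over $\mathbb Q$, since a relation with last index $i$ would put both $z_i$ and $y_i$ in $P_{i-1}$. By Ax's theorem, every link $(z,y)$ contained in $P_m$ has the form

$$z=\text{const}+\sum_i r_iz_i,\qquad y=\text{const}\cdot\prod_i y_i^{r_i},\qquad r_i\in\mathbb Q.\tag{7.1}$$

In particular, if $m\ge1$, one of its members lies in $P_{m-1}$.

The next statement is Ritt's theorem [15]. We include a proof of the version that we need.

**Lemma 6** *Let nonconstant $t$ and $t_*$ be elementary over each other. Then there exist algebraically independent $t_0,\dots,t_m$ such that the fields $L_i=[t_i]$ have the following properties: $L_0=[t]$, $L_m=[t_*]$, and for each $i\ge1$ some nonconstant link $(z_i,y_i)$ has one member in $L_{i-1}$ and the other in $L_i$.*

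**Proof:**
Let $P_m$ be a tower over $t$ of least height containing $t_*$. We prove the statement, with this $m$, by induction. The case $m=0$ is trivial.

Let $m\ge1$. Choose a tower $R_0\subset\dots\subset R_k$ over $t_*$ that contains $P_m$. Let $V$ and $V_j$ be the $\mathbb Q$-spans of the derivatives $z_i'$ of the links defining $P_m$ and $R_j$, respectively. By (7.1), $V\subset V_k$. Take the first $j$ with $V\cap V_j\ne0$, and a link $(z,y)$ with $0\ne z'\in V\cap V_j$. It lies in both $P_m$ and $R_j$. So one of its members, say $f$, lies in $P_m\cap R_{j-1}$.

Since $V\cap V_{j-1}=0$, the compositum of $P_m$ and $R_{j-1}$ has transcendence degree at least $m+j$. Hence, their intersection has degree at most $(m+1)+j-(m+j)=1$. Thus, $[f]=[t_*]$.

By minimality, $f\notin P_{m-1}$. So the other member $\tilde t$ of the link lies in $P_{m-1}$. The elements $t$ and $\tilde t$ are elementary over each other, and the least height for $\tilde t$ is $m-1$. Apply the inductive assumption to them, and append $t_m=t_*$. This element is transcendental over the previous ones, again by minimality of $m$. □

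**Lemma 7** *Let nonconstant $t,t_*$ be elementary over each other. Let $\beta$ be irrational, and let $(\ell,u)$ and $(\beta\ell,v)$ be nonconstant links whose members are elementary over $t$. Assume that*

$$t\,t_*=(u-\rho)\,v\tag{7.2}$$

*for a constant $\rho\ne0$. Then each of $t'/t$ and $t_*'/t_*$ is a constant multiple of an element of*

$$W=\mathbb Q\,\frac{u'}u+\mathbb Q\,\frac{u'}{u-\rho}.$$

**Proof:**
The links from Lemma 6 define a tower $P_m=[t_0,\dots,t_m]$. Extend it to a tower $P_N$ containing $\ell,u,v$, with $N\ge m$ as small as possible. Let $r_i$ and $q_i$ be the coefficients in (7.1) for $(\ell,u)$ and $(\beta\ell,v)$, respectively. Then

$$\sum_{i=1}^N(\beta r_i-q_i)z_i=\text{const}.\tag{7.3}$$

*Step 1: $N=m$.* Suppose that $N>m$. If $z_N\notin P_{N-1}$, then (7.3) gives $\beta r_N=q_N$, so $r_N=q_N=0$. If $y_N\notin P_{N-1}$, then (7.2) shows that

$$f\,y_N^{r_N+q_N}-\rho\,y_N^{q_N}\in P_{N-1}\setminus\{0\}$$

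for some nonzero $f\in P_{N-1}$. Since $y_N$ is transcendental over $P_{N-1}$, again $r_N=q_N=0$. In both cases $\ell,u,v\in P_{N-1}$, which contradicts the choice of $N$.

*Step 2: $u$ lies in a single field $L_j$.* Let $\partial_0,\dots,\partial_m$ be the partial derivatives on $P_m$ with respect to $t_0,\dots,t_m$. Call an element *separated* if it is a product of nonzero factors from $L_0,\dots,L_m$. These factors are unique up to constants. A separated element $f$ satisfies $f\,\partial_i\partial_kf=\partial_if\,\partial_kf$ for $i\ne k$.

By (7.1), $u$ and $v$ are separated. By (7.2), so is $u-\rho$. Comparing the identities for $u$ and $u-\rho$, we get $\partial_i\partial_ku=0$, and then $\partial_iu\,\partial_ku=0$, for $i\ne k$. Hence, $u\in L_j$ for some $j$.

The factor of $u$ in $L_k$ is the product of the $y_i^{r_i}$ with $y_i\in L_k$. It is constant only if all these $r_i$ vanish. The same holds for $v$ and the $q_i$. So the nonempty set $I=\{i:r_i\ne0\}$ is contained in $\{j,j+1\}$, and $y_i\in L_j$ for $i\in I$.

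*Step 3: the ends of the chain.* Suppose that $i=j+1\in I$. Then $z_i\in L_{j+1}$, $\beta r_i-q_i\ne0$, and $i+1\notin I$. Apply $\partial_{j+1}$ to (7.3). The term with index $i$ can be cancelled only by the term with index $i+1$. Hence, $i+1\le m$, $z_{i+1}\in L_{j+1}$, $q_{i+1}\ne0$, and

$$q_{i+1}z_{i+1}=(\beta r_i-q_i)z_i+\text{const}.$$

Consequently, $y_{i+1}\in L_{j+2}$, and $v$ has a nonconstant factor in $L_{j+2}$. Since $v=tt_*/(u-\rho)$, we conclude that $j+2=m$ and $t_*=\text{const}\cdot y_m^{q_m}$. Thus,

$$t_*'/t_*=(\beta r_{j+1}-q_{j+1})\,z_{j+1}'.\tag{7.4}$$

Symmetrically, if $j\in I$, then $j=2$ and $t'/t=(\beta r_j-q_j)z_j'$.

*Step 4: conclusion.* Let $I=\{j+1\}$, and put $\kappa=q_{j+1}/r_{j+1}$. Then (7.4) and (7.2) give

$$\frac{t_*'}{t_*}=(\beta-\kappa)\frac{u'}u,\qquad\frac{t'}t=\frac{u'}{u-\rho}+\kappa\frac{u'}u,$$

as required. The case $I=\{j\}$ is symmetric.

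Finally, let $I=\{j,j+1\}$. Then $j=2$ and $m=4$. The factors of (7.2) in $L_2$ show that $(u-\rho)y_2^{q_2}y_3^{q_3}$ is constant. Together with (7.1), this gives $W\subset\mathbb Qz_2'+\mathbb Qz_3'$. Both spaces have dimension two, so they coincide. It remains to use Step 3. □

## 8 Lower bound

**Theorem 5** *Let $\alpha\in(0,1)$ be irrational. Every admissible $\nu$-barrier for $Q_\alpha$ has $\nu\ge\nu_\alpha$. Hence, the least parameter of an explicit pair for $Q_\alpha$ is exactly $\nu_\alpha$.*

**Proof:**
In view of Theorem 4, only the lower bound is needed. Apply Lemma 5 to the group $A_\lambda(x,y,z)=(e^\lambda x,\,y,\,e^{\alpha\lambda}z)$. Together with (1.1), it gives an admissible $\nu$-barrier of the form

$$F(x,y,z)=-a\ln x-b\ln y+\varphi(t),\qquad t=\frac z{x^\alpha y^{1-\alpha}},\qquad a+b=\nu.$$

Here $\varphi\in C^2(-1,1)$, $\varphi''>0$, and $\varphi\to\infty$ at $\pm1$. The boundary points $(0,1,0)$ and $(1,0,0)$ are at local distances $\sqrt a$ and $\sqrt b$ from $(1,1,0)$. By (1.3), $a,b\ge1$.

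Put $A=a/\alpha$ and $B=b/(1-\alpha)$. If $A=B$, then $\nu=A=B\ge\nu_\alpha$. We assume that $A\ne B$ and derive a contradiction.

Denote $w(t)=t\varphi'(t)$. Then

$$-F'(x,y,z)=\Big(\frac{\alpha(A+w)}x,\ \frac{(1-\alpha)(B+w)}y,\ -\frac{\varphi'(t)}{x^\alpha y^{1-\alpha}}\Big).$$

This point lies in $\operatorname{int}Q_\alpha^*$, so $A+w>0$ and $B+w>0$. Define

$$t_*=\frac{\varphi'(t)}{(A+w)^\alpha(B+w)^{1-\alpha}}.$$

For given $t$, the choice $x=A+w$, $y=B+w$ gives $-F'=(\alpha,1-\alpha,-t_*)$. Therefore $t$ can be recovered from $t_*$ through the point $-F_*'(\alpha,1-\alpha,-t_*)$. Thus, $t\mapsto t_*$ is continuous and injective, and Lemma 4 applies to this map, to its inverse, and to $w$.

Let

$$u=\frac{B+w}{A+w},\qquad\rho=\frac BA,\qquad\beta=\alpha-1,\qquad v=\frac A{A-B}\,u^\beta.$$

Then $u-\rho=\frac{(A-B)w}{A(A+w)}$, and equation (7.2) holds.

The function $w$ is $C^1$ and tends to $+\infty$ at $\pm1$. Let $\bar t$ be its largest minimizer, so that $w'(\bar t)=0$. By definability, on some interval $J=(\bar t,\bar t+\epsilon)$ the function $w$ is analytic and strictly increasing, and neither $t$ nor $w$ vanishes.

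By Lemma 4, on a subinterval of $J$ the functions $w$ and $t_*$ have closed form in $t$, and $t$ has closed form in $t_*$. After shrinking this subinterval, all intermediate results in these formulas are analytic, and the output of each semialgebraic operation is algebraic over its inputs. Each of the other operations corresponds to a link. For $\theta=\arctan f$, the link is $(2i\theta,\frac{1+if}{1-if})$.

So Lemma 7 applies, with $\ell=\ln u$ and the derivation $d/dt$. It gives constants $\gamma_1,\gamma_2$ such that

$$\frac1t=\gamma_1\frac{u'}u+\gamma_2\frac{u'}{u-\rho},\qquad\frac{t_*'}{t_*}=(\beta-\gamma_1)\frac{u'}u+(1-\gamma_2)\frac{u'}{u-\rho}.\tag{8.1}$$

The functions $u'/u$ and $u'/(u-\rho)$ are independent over $\mathbb C$. Hence, each of the vectors $(\gamma_1,\gamma_2)$ and $(\beta-\gamma_1,1-\gamma_2)$ is a multiple of a rational vector.

By analyticity, the first identity in (8.1) holds on all of $J$. Let $t\downarrow\bar t$. If $w(\bar t)\ne0$, its right-hand side tends to zero, which is impossible since $|t|<1$. Thus,

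$$\bar t\varphi'(\bar t)=0,\qquad\varphi'(\bar t)+\bar t\varphi''(\bar t)=0.$$

Since $\varphi''>0$, we get $\bar t=0$ and $\varphi'(0)=0$. Then $tw'/w\to2$ as $t\downarrow0$. Multiplying the first identity in (8.1) by $t$ and passing to the limit, we obtain $\gamma_2=\frac12$. So both $\gamma_1$ and $\beta-\gamma_1$ are rational. This contradicts the irrationality of $\alpha$. □

Restricting a barrier to a subspace need not preserve the closed form of its conjugate. For the $p$-cone we therefore first make the barrier invariant in the extra directions.

**Theorem 6** *Let $p>1$ be irrational and $n\ge2$. Every explicit pair for $K_p^n$ has parameter $\nu\ge\max\{p,\frac p{p-1}\}$.*

**Proof:**
Let $\mathbf 1\in R^{n-1}$ be the vector of ones, let $q$ range over $\mathbf 1^\perp$, and put $\kappa^2=\frac{2(n-1)}{p(p-1)}$. Define

$$A_\lambda(x,y,z,q)=\Big(y,\ \ \lambda^{-1/p}z,\ \ (n-1)^{-1/p}\Big[\Big(y-\frac x{p\lambda}\Big)\mathbf 1+\frac{\kappa q}{\sqrt\lambda}\Big]\Big).$$

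Write this point as $(\tau,\tilde z)\in R\times R^n$. For $y>0$, Taylor's formula gives

$$\lim_{\lambda\to\infty}\lambda\,\big(\tau^p-\|\tilde z\|_p^p\big)=y^{p-1}\Big(x-\frac{\|q\|_2^2}y\Big)-|z|^p.\tag{8.2}$$

Consider the proper cone

$$K_\infty=\operatorname{cl}\big\{(x,y,z,q):\ y>0,\ (x-\|q\|_2^2/y,\,y,\,z)\in Q_{1/p}\big\}.$$

Condition (i) of Lemma 5 follows from (8.2). To check (ii), take a limit point of the sets $K_\lambda$ and add to it an arbitrarily small interior point of $K_\infty$. The sum has $y>0$ and lies in $K_\lambda$ for some arbitrarily large $\lambda$. By (8.2), it lies in $K_\infty$. Thus, $K_\infty$ has an admissible $\nu$-barrier.

The maps

$$T_d(x,y,z,q)=\big(x+2\langle d,q\rangle+y\|d\|_2^2,\ y,\ z,\ q+yd\big),\qquad d\in\mathbf 1^\perp,$$

form a commutative group of automorphisms of $K_\infty$. Apply Lemma 5 successively along a basis of $\mathbf 1^\perp$. By commutativity, each step preserves the invariance obtained before. We get an admissible $\nu$-barrier with $F\circ T_d=F+\langle\chi,d\rangle$. By (1.2), $F$ can decrease along an orbit at most logarithmically in $\|d\|_2$. Hence, $\chi=0$, and

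$$F(x,y,z,q)=\Phi(x-\|q\|_2^2/y,\,y,\,z),\qquad\Phi\stackrel{\rm def}{=}F(\cdot,0).$$

At $q=0$ we have $F'=(\Phi',0)$. So $\Phi_*(s)=F_*(s,0)$ by (1.2). Thus, $\Phi$ is an admissible $\nu$-barrier for $Q_{1/p}$, and Theorem 5 applies. □

We do not know whether, for irrational $p$, the cone $K_p^n$ itself has any explicit pair. In any case, for irrational $p>10n$ and $n\ge2$, such a pair must have a larger parameter than the formulation in Theorem 3.

Our last statement concerns rational exponents.

**Corollary 1** *Fix two closed forms $P(u,c)$ and $P_*(s,c)$ depending on a vector of constants $c$. There are only finitely many $\alpha\in(0,1)$ for which some choice of $c$ makes them a $\nu$-barrier for $Q_\alpha$ and its conjugate, with $\nu<\nu_\alpha$.*

**Proof:**
The set of such $\alpha$ is definable. By Theorem 5, it contains no irrational number, and hence no interval. □
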